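\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ques}[thm]{Question}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Polynomials in Semicirculars up to Free Convolution]{Distributions of Polynomials in Free Semicircular Elements up to Free Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the compactly supported probability measures $\mu$ such that $\mu\boxplus\mu_q=\mu_p$ for some self-adjoint polynomials $p,q$ in finitely many free semicircular elements. They are those whose Cauchy transform has a primitive $A+\log V$ with $A$ and $V$ algebraic. One can always take $q$ quadratic and $p$ of degree at most $7$. If such a measure has an analytic inverse square root singularity at both extreme points of its support, then $q$ can be taken linear, and there is also a polynomial whose distribution, freely convolved with $\mu$, is exactly semicircular.
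\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent Let $s_1,s_2,\dots$ be free standard semicircular elements in a tracial $W^*$-probability space $(\mc M,\tau)$. By a \emph{polynomial} we mean a non-commutative polynomial with complex coefficients in finitely many of them. For a self-adjoint polynomial $p$, we write $\mu_p$, $G_p$ and $R_p$ for its distribution, Cauchy transform and $R$-transform, so that $G_p(R_p(w)+1/w)=w$.

Shlyakhtenko and Skoufranis \cite{SS15} proved that $G_p$ is algebraic, and Mizuta \cite{Miz19} turned the underlying algebraic system into an algorithm for the moments. His purpose was to learn whether Cram\'er's theorem, which fails for general free random variables \cite{BV95}, survives for polynomials. This depends on the following inverse problem.

\begin{ques}
Which probability measures are distributions of polynomials?
\end{ques}

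We solve this problem up to free convolution. Call an analytic germ $f$ \emph{admissible} if $f=A'+V'/V$ for some algebraic functions $A$ and $V$. For a compactly supported probability measure $\mu$, integration by parts shows that $R_\mu$ is admissible if and only if $G_\mu$ is.

\begin{thm}\label{main}
For a convergent power series $R(w)$ with real coefficients, the following are equivalent.
\begin{enumerate}
\item $R$ is admissible.
\item $R=R_p-R_q$ for some self-adjoint polynomials $p$ and $q$.
\item $R=R_p-R_q$, where $p$ is self-adjoint of degree at most $7$ and
\[
q=\lambda(s_1^2+s_2^2-s_3^2-s_4^2)+\sigma s_5\qquad\text{for some }\lambda,\sigma>0.
\]
\end{enumerate}
\end{thm}

Thus algebraicity alone is not sufficient, but the algebraic curve itself is unrestricted.

\begin{cor}\label{curves}
\textup{(1)} A finitely supported probability measure $\mu$ satisfies $\mu\boxplus\mu_q=\mu_p$ for some $p,q$ if and only if all its weights are rational.

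\textup{(2)} Every irreducible real algebraic curve with a nonsingular real point has function field isomorphic to $\R(z,G_p(z))$ for some self-adjoint polynomial $p$ of degree at most $7$.
\end{cor}

Under a condition on the continuation of $R$, the quadratic part of $q$ is not needed.

\begin{thm}\label{main2}
Let $R$ be as in Theorem \ref{main}. Assume that $R$ continues analytically along the whole real line, and that at $\pm\infty$ it has convergent expansions in powers of $1/w$,
\[
R(w)=r_\pm+\gamma/w+O(w^{-2}),
\]
with the same integer $\gamma$ at both ends. Then $R(w)+Cw$ is the $R$-transform of a self-adjoint polynomial for some $C$ if and only if $R$ is admissible. In that case every sufficiently large $C$ works, with a polynomial of degree at most $9$.
\end{thm}

Say that $\mu$ has \emph{hard edges} if, near each of the two extreme points $x_\pm$ of its support, it has a density $h_\pm(x)|x-x_\pm|^{-1/2}$ with $h_\pm$ analytic at $x_\pm$ and $h_\pm(x_\pm)>0$. Let $S(0,C)$ be the centered semicircle law of variance $C$.

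\begin{cor}\label{cramer}
Let $\mu$ be a compactly supported probability measure with hard edges and admissible Cauchy transform. For every sufficiently large $C$ there are self-adjoint polynomials $p,q$ of degree at most $9$ such that
\[
\mu\boxplus S(0,C)=\mu_p\qquad\text{and}\qquad\mu\boxplus\mu_q=S(0,C).
\]
In particular, every self-adjoint polynomial whose distribution has hard edges becomes semicircular after adding a suitable polynomial in other variables.
\end{cor}

This applies to the arcsine element $s_1^3-3s_1$, whose negative fourth cumulant was noted in \cite{Miz19}. So Cram\'er's theorem fails for polynomials, and \cite[Question 1.2]{Miz19}, which asks whether a semicircular polynomial must be linear, has a negative answer in sufficiently many variables. In contrast, the one-variable version \cite[Question 1.1]{Miz19} has a positive answer (Proposition \ref{onevar}). We give no bound on the number of variables, and we do not characterize the measures $\mu_p$ themselves.

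Chapter \ref{related} discusses related work and Chapter \ref{prelim} collects our tools. Chapter \ref{construction} contains the main construction, and Chapter \ref{proofs} deduces the results above.

\section{Related Work}\label{related}

\noindent We recall what is known about semicircular polynomials, and then about algebraicity.

\subsection{Cram\'er's Theorem and Wigner Chaos}
Bercovici and Voiculescu \cite{BV95} disproved the free Cram\'er theorem by showing that small analytic perturbations of the semicircular $R$-transform are again $R$-transforms. Theorem \ref{main2} is a counterpart in which the perturbed measure must come from a polynomial.

Positive results have come from the fourth cumulant. A nonzero element of a Wigner chaos of order at least two is not semicircular \cite[Corollary 1.7]{KNPS12}, and an asymptotic Cram\'er theorem holds for free summands taken from single chaoses \cite{BB13}. The fourth moment theorem extends to sums of two chaoses of opposite parity \cite{KM25,CL26}.

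\subsection{Algebraicity}
The algebraicity theorem \cite[Theorem 5.4]{SS15} rests on Sch\"utzenberger's work \cite{Sc62} and was generalized by Anderson \cite{And14}. The implication (2)$\Rightarrow$(1) of Theorem \ref{main} follows by combining it with a known formula for the logarithmic potential of a matrix-valued semicircular element; see \cite[Theorem 3.1]{Kar26}. Its analogue for free group algebras is the algebraicity of the zeta functions of Kontsevich \cite{Kon11} and Kassel and Reutenauer \cite{KR14}. Our contribution is the converse.

\section{Preliminaries}\label{prelim}

\subsection{Algebraic Functions}
Put $I=[-1,1]$. Let $\mc N$ be the ring of real algebraic functions of $t$ that are analytic near $I$. We call a form $f\,dt$ admissible if $f$ is. These forms make up a group, and the notion is invariant under algebraic changes of variable.

\begin{rmk}\label{average}
Let $f$ be real and admissible. Averaging over conjugates over the field $\R(t,f)$ gives $f=A'+V'/(mV)$ with $A,V\in\R(t,f)$ and a positive integer $m$. If $f\in\mc N$, comparing residues shows that $V$ has no zero or pole on $I$. Hence $f\,dt=dA+d\log W$ with $A,W\in\mc N$, $W>0$ on $I$ and $W(0)=1$.
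\end{rmk}

\begin{thm}[Krivine; see {\cite[Theorem 5.4.4]{Mar08}}]\label{krivine}
Let $\mc P$ be a commutative $\R$-algebra generated by $\xi_1,\dots,\xi_r$. An element that is strictly positive at all real points of $\mc P$ with $\max_i|\xi_i|\le1$ is a positive linear combination of products of the elements $1\pm\xi_i$.
\end{thm}

For a commutative $\R$-algebra $\mc O$, define symmetric multilinear maps into $\Lambda^2(\mc O/\R)$ by
\[
\br{a_1,\dots,a_k}=\sum_i a_i\wedge\prod_{j\ne i}a_j .
\]

\begin{thm}[{\cite[Proposition 2.1.14]{Lod98}}]\label{cyclic}
The map $a\wedge b\mapsto a\,db$ from $\Lambda^2(\mc O/\R)$ to K\"ahler differentials modulo $d\mc O$ has kernel spanned by the elements $\br{a,b,c}$.
\end{thm}

\subsection{Free Probability}
From now on $w=t$ or $w=t/(1-t^2)$. Operator identities are understood for small $t>0$.

\begin{defn}
A \emph{model} is a finite sum $F=\sum_jf_j(t)\ell_j$, with self-adjoint polynomials $\ell_j$ and real functions $f_j$ analytic at $0$, such that $\rho=(w^{-1}-F)^{-1}$ satisfies $\tau(\rho)=w$. We put $g(b)=\tau(b\rho)$, which is a function of $t$ vanishing at $0$.
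\end{defn}

For example, $F=0$ is a model. Write $a\odot b=a\otimes b+b\otimes a$ and $S[g]=(\mathrm{id}\otimes g)(S)$. Let $\mc K_d$ be the convex cone generated by the tensors
\begin{equation}\label{generator}
\sum_{k,l}a_k^*a_l\odot b_l^*b_k ,
\end{equation}
where $a_k,b_k$ are polynomials of degree at most $d$. It contains $k\odot k'$ whenever $k$ and $k'$ are sums of Hermitian squares of such polynomials.

\begin{lem}\label{realize}
Let $F$ be a model and $R$ a real convergent power series. Suppose that $p_0=F+R(w)-S[g]$ does not depend on $t$ and that $S+C\,1\otimes1\in\mc K_d$. Then $R(w)+Cw=R_p(w)$ for a self-adjoint polynomial $p$ with $\deg p\le\max(\deg p_0,2d+1)$.
\end{lem}

\begin{proof}
Write $S+C\,1\otimes1$ as a sum of tensors \eqref{generator}. For each of them take a new circular element $c$ and add $\sum_k(a_k^*cb_k+b_k^*c^*a_k)$ to $p_0$. Call the result $p$. Then $p-p_0$ is semicircular over the algebra of the old variables, and its covariance $\eta$ satisfies $\eta(\rho)=S[g]+Cw$. The conditional expectation $\mc G$ of $(z-p)^{-1}$ satisfies $\mc G=(z-p_0-\eta(\mc G))^{-1}$ \cite[Chapter 9]{MS17}. For $z=w^{-1}+R(w)+Cw$, so does $\rho$. Both are $O(t)$, and $\mc G-\rho=\mc G\,\eta(\mc G-\rho)\rho$. Hence $\mc G=\rho$ and $G_p(z)=w$.
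\end{proof}

We enlarge models by the resolvent expansion of Haagerup \cite{Haa97} and Lehner \cite{Leh01}. Let $X$ be either a new semicircular element ($m=1$), or $\bigl(\begin{smallmatrix}0&c\\c^*&0\end{smallmatrix}\bigr)$ with a new circular element $c$ ($m=2$). Let $\mc D$ be the scalar diagonal $m\times m$ matrices, and let $E$ be the expectation onto $\mc D$ that applies $\tau$ to the diagonal entries. Over the matrices in the old variables, $X$ is semicircular with a $\mc D$-valued covariance that factors through $E$. It is therefore free from these matrices over $\mc D$ \cite{NSS02}.

\begin{lem}\label{attach}
Let $F$ be a model, $\mathbf Q$ a column of $m$ nonzero polynomials in the old variables, and $\Gamma=E(\mathbf Q\rho\mathbf Q^*)$. Let $F'\in\mc D\br X$ be self-adjoint with coefficients analytic at $t=0$, and suppose that $\rho'=(\Gamma^{-1}-F')^{-1}$ satisfies $E\rho'=\Gamma$. Then $F+\mathbf Q^*F'\mathbf Q$ is a model. Its functional $g$ is unchanged on the old algebra, and $g(\mathbf Q^*b\mathbf Q)=\Tr E(b\rho')$ for $b\in\mc D\br X$.
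\end{lem}

\begin{proof}
Put $\alpha=\mathbf Q\rho\mathbf Q^*-\Gamma$ and $T_0=F'(1-\Gamma F')^{-1}$. Since $\rho'=\Gamma+\Gamma T_0\Gamma$, both are centered. The new resolvent is
\[
\tilde\rho=\rho+\rho\mathbf Q^*T\mathbf Q\rho,\qquad T=T_0+T_0\alpha T_0+T_0\alpha T_0\alpha T_0+\cdots .
\]
By freeness $T$ is orthogonal to the matrices in the old variables, so $g$ is unchanged on the old algebra. In $\mathbf Q\tilde\rho\mathbf Q^*=\Gamma+\alpha+(\Gamma+\alpha)T(\Gamma+\alpha)$, the terms containing $\alpha$ are orthogonal to $\mc D\br X$, and the others add up to $\rho'$.
\end{proof}

For $\Phi=\sum f_j\ell_j$ put $\delta(\Phi)=\sum f_j\,dg(\ell_j)$. If $S$ is symmetric, then $\delta(S[g])=\frac12d\,(g\otimes g)(S)$. We use Lemma \ref{attach} in two cases.

\begin{lem}[Jacobi block]\label{jacobi}
Let $F$ be a model, $Q\neq0$ a polynomial and $x$ a new semicircular element. Let $y_1,\dots,y_k$ be real analytic germs with $y_j(0)=1$, and put $y_0=y_{k+1}=1$. Define
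\[
u_j=g(Q^*Q)y_1\cdots y_j,\qquad\phi_j=(y_j-y_{j+1})/u_j,
\]
and $\pi_0=1$, $\pi_1=x$, $\pi_{j+1}=x\pi_j-y_j\pi_{j-1}$. Adding the block $Q^*(\sum_{j=0}^k\phi_j\pi_j^2)Q$ to $F$ gives a model, in which $g(Q^*\pi_i\pi_jQ)=\delta_{ij}u_j$ for $i,j\le k$. The form $\delta$ of the block is
\begin{equation}\label{volume}
d(y_1+\dots+y_k)-d\log(y_1\cdots y_k).
\end{equation}
\end{lem}

We say that the block is attached at $Q$ and has \emph{volume} $y_1\cdots y_k$.

\begin{proof}
Consider the symmetric measure of mass $u_0$ with recurrence coefficients $y_1,\dots,y_k,1,1,\dots$. Its Cauchy transform has denominator $\pi_{k+1}-G_{s_1}\pi_k$, which has no zeros when the $y_j$ are near $1$. By Stieltjes inversion it is the Bernstein--Szeg\H o measure with density $1/T_k$ relative to the semicircle law, where
\[
T_j=(\pi_{j+1}^2-x\pi_{j+1}\pi_j+y_{j+1}\pi_j^2)/u_j .
\]
The recurrence gives $T_0=1/u_0-\phi_0$ and $T_j-T_{j-1}=-\phi_j\pi_j^2$, as in \cite{DN86}. So Lemma \ref{attach} applies with $\rho'=1/T_k$. Since $\pi_j$ is orthogonal to $d\pi_j/dt$, the form $\delta$ equals $\sum\phi_j\,du_j=\sum_{j\ge1}(y_j-1)\,d\log y_j$.
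\end{proof}

\begin{lem}[Circular block]\label{circular}
Let $F$ be a model, $Q_1,Q_2$ nonzero polynomials (possibly equal), $\theta>0$, and $\beta$ a real analytic germ. With a new circular element $c$, put
\[
k_i=Q_i^*Q_i,\quad h_1=Q_1^*cc^*Q_1,\quad h_2=Q_2^*c^*cQ_2,\quad\ell_c=Q_1^*cQ_2+Q_2^*c^*Q_1 .
\]
Let $v_i=g(k_i)$ and $y=(1-\theta v_1v_2)^{-1}$. Adding
\[
\theta(v_2h_1+v_1h_2)+(1-2\theta v_1v_2)\beta\ell_c-(\beta^2/y+\theta y)(v_2k_1+v_1k_2)
\]
to $F$ gives a model, in which $g(\ell_c)=2\beta v_1v_2$ and $g(h_i)=v_i(y+\beta^2v_1v_2)$.
\end{lem}

\begin{proof}
Put $b=\beta\sqrt{v_1v_2}$. The probability measure with Cauchy transform $1/(z-b-yG_{s_1}(z))$ has first moments $b$ and $b^2+y$. For small $t$ it has density $1/(1-f)$ relative to the semicircle law, where
\[
f(x)=(1-1/y)(x-b)^2+b(x-b)+1-y .
\]
Since $E(X^n)=\tau(s_1^n)1$, we may apply Lemma \ref{attach} with $m=2$ and $F'=\Gamma^{-1/2}f(X)\Gamma^{-1/2}$.
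\end{proof}

If we subtract $\theta(h_1\odot k_2+h_2\odot k_1)[g]$ from a circular block, what remains is
\begin{equation}\label{remainder}
(1-2\theta v_1v_2)\beta\ell_c-(\beta^2+2\theta y)(v_2k_1+v_1k_2).
\end{equation}

\section{Construction}\label{construction}

\noindent Both theorems follow from the next statement.

\begin{prop}\label{core}
Let $F$ be a model, $x$ one of its variables, $Q\in\{1,x\}$ and $d=3+\deg Q$. Let $R$ be a real convergent power series and $S_0$ a symmetric tensor. Assume the following.
\begin{enumerate}
\item[(a)] $g(Q^2)=t$, $g(Qx^2Q)=t\nu$ and $g(Qx^4Q)\in\mc N$, where $\nu\in\mc N$ is positive on $(-1,1)$ and has simple zeros at $\pm1$.
\item[(b)] $\Phi_0:=F+R(w)-S_0[g]$ equals $Q(f_0+f_1x^2+tf_2x^4)Q$, where $f_i\in\mc N$ and $f_2>0$ on $I$.
\item[(c)] $\delta(\Phi_0)$ is admissible.
\item[(d)] $S_0+C\,1\otimes1\in\mc K_d$ for some $C$.
\end{enumerate}
Then, for all large $C$, $R(w)+Cw$ is the $R$-transform of a self-adjoint polynomial of degree at most $2d+1$.
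\end{prop}

The plan is as follows. To apply Lemma \ref{realize}, we must write a remainder $\Phi=\sum f_j\ell_j$ as $\Phi(0)+S[g]$. This is possible with a symmetric $S$ if the functions $f_j-f_j(0)$ are values of $g$ and
\[
\Omega(\Phi):=\sum f_j\wedge g(\ell_j)
\]
vanishes modulo constant functions. We attach Jacobi blocks until $\Omega$ comes from an exact form, and cancel it with circular blocks, which also supply the required values of $g$. Finally we move $S$ into the cone $\mc K_d$. Throughout, $e=Q^2$.

\begin{step}[Choose a ring]
By Remark \ref{average}, $\delta(\Phi_0)=dA_0+d\log W_0$ with $A_0,W_0^{\pm1}\in\mc N$ and $W_0(0)=1$. Take the algebra generated by $t,\nu,g(Qx^4Q),f_0,f_1,f_2,A_0,W_0^{\pm1}$, and pass to its integral closure in its field of fractions. This is a finitely generated subalgebra of $\mc N$ and the coordinate ring of a smooth curve.

Let $\mathfrak m$ be the ideal of functions vanishing at $0\in I$. At each point of $I$ it is locally generated by $t$. So the ideal $\{b:b\,\mathfrak m\subset(t)\}$ has no common zero on $I$. Invert the sum of the squares of its generators, and call the resulting ring $\mc P\subset\mc N$. Then
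\begin{equation}\label{divide}
\mc P=\R+t\mc P .
\end{equation}

The real points of $\mc P$ form a one-dimensional manifold, in which evaluation embeds an open interval $I'\supset I$ as an open set. Shrink $I'$ so that $\nu<0$ on $I'\setminus I$. Choose generators $\xi_1,\dots,\xi_r$ of $\mc P$ with $|\xi_i|<1$ on $I$. The set $K$ of real points where all $|\xi_i|\le1$ is compact. By the Stone--Weierstrass theorem we can add one more generator so that $K\subset I'$.

Fix $\epsilon_0>0$ such that $\chi=1-\epsilon_0t^2\nu$ is positive on $I$, and put
\[
\Delta=\chi\prod_i(1-\xi_i^2).
\]
Let $\mc P_n$ be the space of polynomials of degree at most $n$ in the $\xi_i$.

\begin{lem}\label{certificate}
Every $f\in\mc P$ that is positive on $I$ has the form $a\nu\chi^n+\sum_la_lm_l$, where $a,a_l>0$ and each $m_l$ is a product of factors $(1\pm\xi_i)/(1\pm\xi_i(0))$.
\end{lem}

\begin{proof}
Choose $a>0$ with $f>a\nu$ on $I$. We have $\chi\le1$ on $I$, while $\chi>1$ and $\nu<0$ on $K\setminus I$. So $f-a\nu\chi^n$ is positive on a neighborhood of $I$ in $K$ that is independent of $n$, and on the rest of $K$ for large $n$. Apply Theorem \ref{krivine}.
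\end{proof}
\end{step}

\begin{step}[Attach Jacobi blocks]\label{ports}
Let $\theta>0$ be a small constant, to be fixed in Step \ref{conestep}. A \emph{quartic block} is a Jacobi block with $k=2$ and $y_2=(1-\theta tu_1)^{-1}$. It is determined by $y_1$, and
\[
\phi_0=\frac{1-y_1}{u_0},\qquad\phi_1=-\frac{\phi_0}{y_1}-\theta ty_2,\qquad\phi_2=\theta t .
\]

Given $f$ as in Lemma \ref{certificate}, attach at $xQ$ a quartic block with variable $x'$ and $y_1=\chi^n$. Attach at $Q$ quartic blocks with variables $x_l$ and $y_1=m_l$. In each case $\phi_0\in\mc P$, and $y_1$ is a unit of $\mc P[1/\Delta]$. The model is even in each new variable, so $Z=\sqrt a\,x'xQ+\sum_l\sqrt{a_l}\,x_lQ$ satisfies
\begin{equation}\label{represent}
g(Z^*Z)=tf,\qquad g(QZ)=g(Z^*Q)=0 .
\end{equation}

We first apply this to $f=f_2-\epsilon_1$, with a small $\epsilon_1>0$, and obtain $Z_0$. Next put $J=4r+2$ and choose $E_0\in\R[t]$ so close to $1/\Delta$ that
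\[
\eta_0=8J^2(1-\Delta E_0)
\]
satisfies $|\eta_0|<1$ on $I$. For $1\le i\le r$ let $\eta_i=\xi_i$, and let $\eta_{r+i}$ be a positive multiple of $(\xi_i-\xi_i(0))/t$ with $|\eta_{r+i}|<1$ on $I$. Apply \eqref{represent} to the $J$ functions $(1\pm\eta_l)/(2J)$, obtaining $Z_1,\dots,Z_J$. Put
\[
Q_i=Q+Z_i,\qquad k_i=Q_i^*Q_i,\qquad v_i=g(k_i)\qquad(1\le i\le J).
\]
The $v_i$ are the functions $t\bigl(1+(1\pm\eta_l)/(2J)\bigr)$. Their span $U_1$ contains $t$, all $t\xi_i$ and all $\xi_i-\xi_i(0)$. Also
\begin{equation}\label{half}
\sum_{i=1}^Jg(Z_i^*Z_i)=t/2 .
\end{equation}

For a germ $W$ with $W(0)=1$, the quartic block at $Q$ with $y_1=W/(1+\theta t^2W)$ has $y_2=1+\theta t^2W$ and volume $W$. We call it a \emph{corrector}. Attach a corrector of volume $W_0$, and, for each quartic block used above, a corrector of the reciprocal volume. Correctors of volume $(1-\theta v_iv_j)^2$ will be attached later.

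Let $\mc O$ be obtained from $\mc P[1/\Delta]$ by inverting the elements $1-\theta tu_1$ of the blocks used for $Z_0,\dots,Z_J$, all $1-\theta v_iv_j$, and $1+\theta t^2W$ for the finitely many corrector volumes $W$ just listed. Then
\begin{equation}\label{denominator}
\mc O=\mc P[1/D],\qquad D=\Delta\prod_l(\Delta^k+\theta q_l),
\end{equation}
for some $k$ and some polynomials $q_l$ in $\theta$ with coefficients in $\mc P$. For small $\theta$ we have $\mc O\subset\mc N$, and \eqref{divide} gives $\mc O=\R+t\mc O$. For all our quartic blocks, $\phi_j$, $u_j$ and $y_j^{\pm1}$ lie in $\mc O$.
\end{step}

\begin{step}[Decompose exact forms]
Call $\sum a_j\wedge b_j\in\Lambda^2(\mc O/\R)$ \emph{exact} if $\sum a_jb_j'$ is the derivative of an element of $\mc O$.

\begin{lem}\label{span}
Every exact element lies in the span $\mc Z$ of the elements $\br{\beta,\gamma,v_i,v_j}$ with $\beta,\gamma\in\mc O$.
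\end{lem}

\begin{proof}
Since $\mc O$ is the ring of a smooth curve, its K\"ahler differentials are torsion free of rank one, so $a\,db\mapsto ab'$ is injective on them. By Theorem \ref{cyclic}, it suffices to show that
\[
\mc S=\{c\in\mc O:\br{a,b,c}\in\mc Z\text{ for all }a,b\in\mc O\}
\]
is all of $\mc O$. We use the identities
\[
\br{1,a,b}=0,\qquad\br{a,b,c,d}=\br{ab,c,d}+\br{a,b,cd}.
\]
For $v,v'\in U_1$ they give $\br{a,v,v'}=\br{a,1,v,v'}\in\mc Z$, and then $vv'\in\mc S$. By symmetry of $\br{a,b,c,d}$ in $b$ and $c$, they also give
\[
\br{a,b,cd}\equiv\br{ac,b,d}\pmod{\mc Z}\qquad\text{for }c\in\mc S .
\]
Hence $\mc S$ is a subalgebra, and it contains $1/c$ whenever $c\in\mc S$ is a unit of $\mc O$. Taking $c=t^2$ and $d=\xi_i$, we get $\br{at^2,b,\xi_i}\in\mc Z$. Since $\mc O=\R+\R t+t^2\mc O$ and $\br{\xi_i,t,t}\in\mc Z$, we have $\xi_i\in\mc S$. Therefore $\mc S=\mc O$.
\end{proof}
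\end{step}

\begin{step}[Find a positive combination that cancels]\label{conestep}
A circular block contributes $\br{\beta,\beta,v_i,v_j}$ with a positive sign only. This step removes that restriction. For $\mathbf a\in\R^J$ put $v_{\mathbf a}=\sum a_iv_i$, and define a map $\Theta=(\Theta_1,\Theta_2)$ with values in $\Lambda^2(\mc O/\R)\oplus\mc O^J$ by
\[
\Theta(\beta,\gamma;\mathbf a,\mathbf b)=\bigl(\br{\beta,\gamma,v_{\mathbf a},v_{\mathbf b}},\ \beta\gamma(v_{\mathbf b}\mathbf a+v_{\mathbf a}\mathbf b)\bigr).
\]
We write $i$ for the $i$th basis vector. If $v_{\mathbf a}\gamma=v_{\mathbf b}\beta$, then expanding each component gives
\begin{equation}\label{key}
\Theta(\gamma,\gamma;\mathbf a,\mathbf a)-2\Theta(\gamma,\beta;\mathbf a,\mathbf b)+\Theta(\beta,\beta;\mathbf b,\mathbf b)=0 .
\end{equation}
For a family $T=(T_{ij})_{1\le i,j\le J}$ in $\Sym^2\mc O$, define $\Theta(T)$ by linearity, a term $\beta\otimes\beta$ of $T_{ij}$ contributing $\Theta(\beta,\beta;i,j)$.

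\begin{lem}\label{cone}
Let $\theta$ be sufficiently small. Every finite-dimensional subspace of $\mc O$ is contained in a finite-dimensional subspace $B\subset\mc O$ with the following properties.
\begin{enumerate}
\item $B\subset\R+U_1+U_1^2B$.
\item There is a family $T^+$ of positive definite tensors in $\Sym^2B$ with $\Theta_1(T^+)=0$ and $\Theta_2(T^+)\in U_1^{\oplus J}$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $B=D^{-N}\mc P_{N'}$, where $N$ is large and $N'$ is large relative to $N$. If $\beta=f/D^N\in B$, then $f-\beta(0)D^N$ lies in $\mc P_{N'}$ and vanishes at $0$. It therefore lies in $\sum_i(\xi_i-\xi_i(0))\mc P_{N'}$. So $B\subset\R+U_1B$, and using this twice gives (1).

For (2), consider $\Theta_2$ modulo $U_1^{\oplus J}$. Let $\mc C$ be the convex cone generated by all $\Theta(\beta,\beta;i,j)$ with $\beta\in B$, and let $\omega$ be a linear functional that is nonnegative on $\mc C$. Each bilinear form $\omega\Theta(\cdot,\cdot;i,j)$ is positive semidefinite on $B$. So
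\[
\|\beta\|^2=\sum_{i,j}\omega\Theta(\beta,\beta;i,j)
\]
defines a seminorm, and $\|1\|=0$. We show that it vanishes identically.

Let $\mathbf a=(1,\dots,1)$, so that $v_{\mathbf a}=(J+\frac12)t$. For each $l$ there is $\mathbf b$ with $v_{\mathbf b}=\eta_lv_{\mathbf a}$ and entries bounded by $M=J(J+\frac12)$. If $\beta$ and $\gamma=\eta_l\beta$ lie in $B$, then \eqref{key} and the Cauchy--Schwarz inequality give $\|\gamma\|^2\le2M\|\gamma\|\|\beta\|+M^2\|\beta\|^2$. Hence
\begin{equation}\label{multiplier}
\|\eta_l\beta\|\le4J^2\|\beta\| .
\end{equation}
Iterating \eqref{multiplier} for the generators bounds multiplication by any fixed element of $\mc P$. For $l=0$ it gives $\|(1-\Delta E_0)\beta\|\le\frac12\|\beta\|$, and so $\|\beta\|\le2\|E_0\Delta\beta\|$. Consequently there are $n_0$ and $C_0$, independent of $\omega$, $B$ and $\theta\le1$, such that
\[
\|\beta\|\le C_0\|\Delta\beta\|,\qquad\|\beta\|\le C_0\|\Delta^k\beta\|,\qquad\|q_l\beta\|\le C_0\|\beta\|
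\]
whenever $\mc P_{n_0}\beta\subset B$.

Fix $\theta<C_0^{-2}$. For each factor $D_1$ in \eqref{denominator} and each such $\beta$, the equality $\|D_1\beta\|=0$ now implies $\|\beta\|=0$. For large $N'$ we have $\mc P_{n_0}/D'\subset B$ for every partial product $D'$ of the factors of $D^N$. Starting from $1$ and dividing by one factor at a time, we get $\|D^{-N}\|=0$. Multiplying by one generator at a time and using \eqref{multiplier}, we see that the seminorm vanishes on $B$.

Thus every functional that is nonnegative on the finite-dimensional convex cone $\mc C$ vanishes on it. So $\mc C$ is a linear space. For a basis $(\beta_l)$ of $B$, the element $-\sum_{i,j,l}\Theta(\beta_l,\beta_l;i,j)$ then lies in $\mc C$, which proves (2).
\end{proof}
\end{step}

\begin{step}[Attach circular blocks]
For each ordered pair $(i,j)$ attach $m$ circular blocks at $(Q_i,Q_j)$, each together with a corrector of volume $(1-\theta v_iv_j)^2$. The number $m$ and the functions $\beta\in\mc O$ will be chosen below. Let $T_{ij}=\sum\beta\otimes\beta$, summed over the blocks of the pair $(i,j)$.

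We call \emph{inner legs} the polynomials $Q$, $xQ$, and $x'Q'$ for each quartic block with variable $x'$ attached at $Q'$, correctors included. The \emph{outer legs} $a$, and an element $K_a$ for each of them, are as follows.
\[
\begin{array}{c|cccc}
a&x^2Q&x'^2Q'&c^*Q_i&cQ_j\\ \hline
K_a&\epsilon_1e+Z_0^*Z_0&\theta e&\theta k_j&\theta k_i
\end{array}
\]
Here $c$ belongs to a circular block at $(Q_i,Q_j)$. All legs have degree at most $d$, and $g(K_a)$ is the coefficient of $a^*a$ in $\Phi_0$ or in the corresponding block. Summing over outer legs, put
\[
h=\sum_aa^*a,\qquad S_1=\sum_aa^*a\odot K_a .
\]
Let $L$ be the real span of the elements $a^*a$ with $a$ inner, and of all $Z_i^*Z_i$, $k_i$ and $\ell_c$. Put $U=g(L)\subset t\mc O$. With $F$ now denoting the enlarged model,
\[
\Phi:=F+R(w)-(S_0+S_1)[g]
\]
is a combination of elements of $L$ with coefficients in $\mc O$.

The value of $\Omega$ on \eqref{remainder} is
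\[
\br{\beta,\beta,v_1,v_2}-2\theta(yv_2\wedge v_1+yv_1\wedge v_2).
\]
The second term corresponds to the form $d\log(1-\theta v_1v_2)^2$. By \eqref{volume}, this logarithm and all the others are cancelled by the correctors. Subtracting $S_1[g]$ does not change $\Omega$. Hence
\[
\Omega(\Phi)=\Omega_0+m\Omega_1+\Theta_1(T),
\]
where $\Omega_0,\Omega_1$ are exact and independent of $m$ and $T$.

Likewise, by Lemma \ref{circular} and \eqref{remainder}, there is a finite-dimensional space $B_0\subset\mc O$, independent of $m$ and $T$, that contains $g(h)-\sum_iv_i^2\Theta_2(T)_i$ and all coefficients of
\[
\Phi-\sum_c(1-2\theta v_iv_j)\beta\ell_c+\sum_i\Theta_2(T)_ik_i .
\]

By Lemma \ref{span}, choose families $T^0,T^1$ with $\Theta_1(T^l)=-\Omega_l$. Let $B_1$ be the span of $U_1$ and the components of $\Theta_2(T^0)$ and $\Theta_2(T^1)$. By Lemma \ref{cone}, choose $B$ containing $B_0+B_1+U_1^2B_1$ such that $T^0$ and $T^1$ lie in $\Sym^2B$. Now put
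\[
m=\dim B,\qquad T=T^0+mT^1+\lambda T^+ .
\]
For large $\lambda$ each $T_{ij}$ is positive definite, so it equals $\sum\beta\otimes\beta$ for some basis of $B$. Use these bases for the circular blocks.

Then $\Omega(\Phi)=0$, and the components of $\Theta_2(T)$ lie in $B_1$. Since $g(\ell_c)=2\beta v_iv_j$, we have $U\supset U_1+U_1^2B$, and hence $B\subset\R+U$. It follows that $g(h)\in U$ and that all coefficients of $\Phi$ lie in $\R+U$.

Regard $\Phi-\Phi(0)$ as a tensor $Y\in L\otimes U$. The equality $\Omega(\Phi)=0$ says that $(g\otimes\mathrm{id})Y$ is symmetric. Let $\iota:U\to L$ be a right inverse of $g$, let $Y_1=(\mathrm{id}\otimes\iota)Y$, and let $Y_1^{\mathsf T}$ be its flip. Then
\[
S_2=Y_1+Y_1^{\mathsf T}-(\iota g\otimes\iota)Y\in\Sym^2L
\]
satisfies $S_2[g]=\Phi-\Phi(0)$.
\end{step}

\begin{step}[Make the covariance positive]
Write $k\le k'$ if $k'-k$ is a sum of Hermitian squares of linear combinations of legs.

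\begin{lem}\label{dominate}
Let $\ell\in L$, $Y\in\Sym^2L$ and $\epsilon>0$. For large $C$,
\[
\pm\ell\le\epsilon h+Ce\qquad\text{and}\qquad\pm Y+\epsilon(h+e)\otimes(h+e)+C\,e\otimes e\in\mc K_d .
\]
\end{lem}

\begin{proof}
Every $\ell\in L$ is a sum $\sum a_i^*b_i$, where the $a_i$ are real multiples of inner legs and the $b_i$ are legs. For every $\kappa>0$,
\[
\pm2\ell\le\sum_i(\kappa\,b_i^*b_i+\kappa^{-1}a_i^*a_i).
\]
An inner leg $a\ne Q$ satisfies $a^*a=a_-^*a_+$, where $a_-$ is an inner leg of smaller degree and $a_+$ is an outer leg. Induction on the degree proves the first claim for these elements $a^*a$. In particular $b^*b\le C(h+e)$ for every leg $b$, and the first claim follows for all $\ell$.

Let $\ell'=\sum a_j'^*b_j'$ be another element of $L$. Use \eqref{generator} with the pairs $(\kappa^{-1/2}a_i,\pm\kappa^{1/2}b_i)$ and $(a_j',b_j')$, and sum over $i,j$. This gives
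\[
\pm2\,\ell\odot\ell'+\sum_{i,j}\bigl(\kappa\,b_i^*b_i\odot b_j'^*b_j'+\kappa^{-1}a_i^*a_i\odot a_j'^*a_j'\bigr)\in\mc K_d .
\]
So the second claim holds for $\ell\odot\ell'$, for every $\epsilon$, as soon as it does for all $a_i^*a_i\odot a_j'^*a_j'$. It holds for $e\odot e$. The same induction, with $Q_-=Q_+=Q$, proves it for all pairs of inner legs, and then in general.
\end{proof}

Put $n=\sum_{i=1}^JZ_i^*Z_i-\frac12e\in L$. By \eqref{half}, $g(n)=0$. The identity
\[
Z_j^*Z_j+3k_j-\tfrac34e=(2Z_j+\tfrac32Q)^*(2Z_j+\tfrac32Q)
\]
shows that $n+3k_j\ge\frac14e$ for every $j$. Also $n+e\ge\frac14e$. So there is $\kappa>0$ such that $K_a+\kappa n\ge\frac\kappa4e$ for every outer leg $a$.

Choose $\ell\in L$ with $g(h+\ell)=0$, and put
\[
S_3=(h+\ell)\odot\bigl(\kappa n+\epsilon(h+\ell)\bigr).
\]
Then $S_3[g]=0$, and for some $Y\in\Sym^2L$,
\[
S_1+S_2+S_3=\sum_aa^*a\odot(K_a+\kappa n+\epsilon h+2\epsilon\ell)+Y .
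\]
By Lemma \ref{dominate}, we can fix $\epsilon>0$ so small that each bracket is at least $\frac\epsilon2(h+e)$. We have
\[
h\odot(h+e)=h\otimes h+(h+e)\otimes(h+e)-e\otimes e .
\]
So Lemma \ref{dominate} gives $C_1$ such that
\[
S_1+S_2+S_3-\bigl(\tfrac\epsilon2\,Qx^4Q\otimes Qx^4Q-C_1\,e\otimes e\bigr)\in\mc K_d .
\]
The tensor in parentheses is a real polynomial in $x\otimes x$ of degree $4$ or $6$ with positive leading coefficient. After adding a large constant it is a sum of squares of such polynomials of degree at most $3$, and hence lies in $\mc K_d$.

By (d), the tensor $S=S_0+S_1+S_2+S_3$ therefore satisfies $S+C\,1\otimes1\in\mc K_d$ for all large $C$. Moreover $F+R(w)-S[g]=\Phi(0)\in L$ has degree at most $2d$. Lemma \ref{realize} completes the proof of Proposition \ref{core}.\qed
\end{step}

\section{Proofs of the Theorems}\label{proofs}

\subsection{Necessity}
We show that $G_p$ is admissible for every self-adjoint polynomial $p$. We may assume that $p$ has no constant term. Take a directed graph with one cycle through a common base vertex for each monomial of $p$. Label the edges of the cycle by the letters of the monomial, and multiply the first label by $z$ times its coefficient. Let $Y=\sum_iM_i(z)\otimes s_i$ be the weighted adjacency matrix. For small $z$, the matrix $\mc G=(\mathrm{id}\otimes\tau)(1-Y)^{-1}$ satisfies
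\[
(\mathrm{id}\otimes\tau)\bigl(s_i(1-Y)^{-1}\bigr)=\mc GM_i\mc G,\qquad\mc G=1+\sum_i(M_i\mc G)^2 .
\]
The latter is the system used in \cite{Miz19}, and the entries of $\mc G$ are algebraic \cite{Sc62,SS15}. Using $\mc G^{-1}=1-\sum M_i\mc GM_i$, we get
\begin{align*}
\frac d{dz}\Bigl(\log\det\mc G-\frac12\Tr\mc G\Bigr)&=\sum_i\Tr(M_i'\mc GM_i\mc G)\\
&=(\Tr\otimes\tau)\bigl(Y'(1-Y)^{-1}\bigr)=\tau\bigl(p(1-zp)^{-1}\bigr).
\end{align*}
The last equality counts closed walks from the base vertex. Replacing $z$ by $1/z$ shows that $G_p$ is admissible, and hence so is $R_p$. This proves (2)$\Rightarrow$(1) in Theorem \ref{main} and necessity in Theorem \ref{main2}.

\subsection{Sufficiency in Theorem \ref{main}}
Only (1)$\Rightarrow$(3) remains. After replacing $R(w)$ by $R(w/\lambda)/\lambda$ with $\lambda$ large, we may assume that $R\in\mc N$. Take $w=t$ and $Q=1$.

Starting from $F=0$, attach at $1$ a Jacobi block with variable $x$, $y_1=\nu=1-t^2$ and $y_2=1+t^2$. This block is
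\[
t-\frac{2t}{1-t^2}\,x^2+\frac t{1-t^4}(x^2-\nu)^2 ,
\]
and $g(x^2)=t\nu$, $g(x^4)=2t\nu$. Put $k=(1-x^2/2)^2$, so that $g(k)=t(1+t^2)/2$. Attach at $1$ three Jacobi blocks of length one, with variables $x_1,x_2,x_3$ and coefficient
\[
y=\frac1{1-tg(k)}=\frac2{(1-t^2)(2+t^2)} .
\]
They equal $g(k)(x_i^2-y)$. With $S_0=\sum_ix_i^2\odot k\in\mc K_3$, collecting terms gives
\[
F+\frac{4t}{1-t^2}-S_0[g]=\frac{t\,(x^4-4x^2+6+2t^2)}{2(1+t^2)(2+t^2)} .
\]
So (a), (b) and (d) of Proposition \ref{core} hold for the series $R(w)+4w/(1-w^2)$. Condition (c) follows from \eqref{volume}, the formula for $\delta(S_0[g])$ and the admissibility of this series. Finally, $4w/(1-w^2)$ is the $R$-transform of $s_1^2+s_2^2-s_3^2-s_4^2$. Scaling back gives (3).\qed

\subsection{Sufficiency in Theorem \ref{main2}}
Take $w=t/(1-t^2)$. The hypothesis shows that $R(w)\in\mc N$ as a function of $t$. Adding a constant, we may assume that $r_\pm=\pm r$. The arcsine element $s_1^3-3s_1$ has $R$-transform $(\sqrt{1+4w^2}-1)/w=2t$, and half of this element has $R$-transform $R_*=(\sqrt{1+w^2}-1)/w$.

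For a positive integer $N$ put
\[
\varrho=1+w(R-rt)+Nw(t-R_*)\in\mc N .
\]
The function $w(t-R_*)=\sqrt{1/4+w^2}+1/2-\sqrt{1+w^2}$ is positive for $t\neq0$ and equals $1/2$ at $t=\pm1$. So we can fix $N$ such that $\varrho>0$ on $I$. We have
\[
\varrho(0)=1,\qquad\varrho(\pm1)=1+\gamma+(r+N)/2 .
\]

Consider the following equations for two functions $a$ and $y$:
\begin{equation}\label{implicit}
1-\frac1y=\alpha\,at^2(3-t^2),\qquad\frac ya+\alpha t^2\bigl((1-t^2)(1+a)^2+ay\bigr)=\varrho .
\end{equation}
For $\alpha=0$ they have the nondegenerate solution $y=1$, $a=1/\varrho$. Fix a small $\alpha>0$. The implicit function theorem gives a unique nearby solution, with $a,y\in\mc N$ positive on $I$. By uniqueness $a(0)=y(0)=1$, and each of $a,y$ has the same value at $1$ and $-1$. Put $\kappa=y(1)/a(1)$.

Starting from $F=0$, attach at $1$ a Jacobi block with variable $x$ and
\[
y_1=1-t^2,\qquad y_2=(1-t^2)a,\qquad y_3=y .
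\]
Then
\[
g(x^2)=t,\qquad g(x^4)=t(y_1+y_2),\qquad g(x^6)=t\bigl((y_1+y_2)^2+y_2y_3\bigr),
\]
so (a) holds with $Q=x$ and $\nu=(1-t^2)(1+a)$. The block is
\[
\phi_0+\phi_1x^2+\phi_2(x^2-y_1)^2+\phi_3x^2(x^2-y_1-y_2)^2 .
\]
Its scalar term is $(1-y/a)/w$, and \eqref{implicit} says that
\begin{equation}\label{meaning}
\phi_3=\alpha(2w+t),\qquad y/a+\alpha w\,g(x^6)=\varrho .
\end{equation}
Modulo coefficients in $\mc N$, the block equals $w(2\alpha x^6-\kappa x^4)$.

Put $\Pi=\alpha x^6-\kappa x^4$ and $\psi=w\,g(\Pi)\in\mc N$. At $t=\pm1$, \eqref{implicit} gives
\[
\psi=\alpha ay-\kappa-y=-1-\varrho(1).
\]
For a large integer $M$, put $\epsilon=1/(M+\psi(1))$ and $k=x^2+\epsilon\Pi$. Then $k$ is nonnegative on $\R$, hence a sum of squares. Attach at $x$ a total of $M$ Jacobi blocks of length one, with variables $x_i$ and coefficient
\[
\tilde y=\frac1{1-tg(k)}=\frac1{(1-t^2)(1-\epsilon\psi)} .
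\]
They equal $g(k)\,x(x_i^2-\tilde y)x$. Define
\[
S_0=\sum_{i=1}^Mxx_i^2x\odot k+1\odot\Bigl(\alpha x^6-\frac2\epsilon x^2\Bigr),\qquad\tilde R=R-NR_*-2N_1t ,
\]
where $N_1=M-N-\gamma-2$ is a positive integer. Condition (d) holds. Since $2/\epsilon=2N_1+N-r$, we have $\tilde R+2t/\epsilon=(\varrho-1)/w$.

Now $\Phi_0=F+\tilde R-S_0[g]$ is the block of length three plus
\[
\frac{\varrho-1}w-\alpha g(x^6)-M\tilde y\bigl(g(k)x^2+tk\bigr)-w\Bigl(\alpha x^6-\frac2\epsilon x^2\Bigr).
\]
Its scalar term vanishes by \eqref{meaning}. Uniformly on $(-1,1)$,
\[
M\epsilon\,t\tilde y=w\,\frac{1-\epsilon\psi(1)}{1-\epsilon\psi}=w+O(\epsilon)\,t ,
\]
and $g(k)=t$ at $t=\pm1$. Hence the poles at $\pm1$ cancel in the coefficients of $x^2$, $x^4$ and $x^6$, and the coefficient of $x^6$ is $\alpha t(1+O(\epsilon))$. This proves (b) for large $M$. Condition (c) holds as before, because $\tilde R$ is admissible.

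By Proposition \ref{core}, $\tilde R+Cw$ is the $R$-transform of a polynomial of degree at most $9$ for all large $C$. Add $N_1$ copies of $s^3-3s$ and $N$ copies of $(s^3-3s)/2$, each in a new variable. The sum has $R$-transform $R+Cw$.\qed

\subsection{Consequences}

\begin{proof}[Proof of Corollary \ref{curves}]
By Remark \ref{average}, a real rational function is admissible only if its residues are rational, and the converse is clear. This gives (1).

For (2), let $w$ be a local parameter at the nonsingular real point. Write the function field as $\R(w,A)$ with $A$ regular there, and put $R=dA/dw$. Averaging $A$ over its conjugates over $\R(w,R)$ changes it only by a constant, so $\R(w,R)=\R(w,A)$. Theorem \ref{main} gives $p$ with $R_p-R\in\R(w)$. Hence $\R(z,G_p)\cong\R(w,R_p)=\R(w,A)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cramer}]
Near $x_+$ we have $G_\mu(z)=\pi h_+(z)(z-x_+)^{-1/2}$ plus an analytic function. So $G_\mu$ maps $(x_+,\infty)$ onto $(0,\infty)$ with nonzero derivative, and $1/G_\mu$ is a local coordinate in $\sqrt{z-x_+}$. Hence $R_\mu$ is analytic on $[0,\infty)$ and has a convergent expansion $x_+-1/w+O(w^{-2})$ at $+\infty$. The same holds on the negative side. Apply Theorem \ref{main2} to $R_\mu$ and to $-R_\mu$.
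\end{proof}

The complementary polynomial in Corollary \ref{cramer} cannot always be taken in one variable, by the following answer to \cite[Question 1.1]{Miz19}.

\begin{prop}\label{onevar}
Let $p_1,\dots,p_n\in\R[X]$. If $\sum_ip_i(s_i)$ is semicircular, then every $p_i$ has degree at most one.
\end{prop}

\begin{proof}
Suppose not, and discard the affine summands. The remaining ones satisfy $\sum_iR_{p_i}=m+Cw$ with $C>0$. For one of them, of degree $d\ge2$, put $z=R_{p_i}(w)+1/w$. Partial fractions give
\[
w=\sum_{p_i(x_j)=z}\frac{\zeta_j}{p_i'(x_j)},\qquad\zeta_j^2-x_j\zeta_j+1=0 .
\]
Embed all these algebraic functions in the field of Puiseux series at $w=\infty$. If $z$ were unbounded, then $x_j$ would have order $z^{1/d}$ and $\zeta_j=O(x_j)$. This would give $w=O(z^{(2-d)/d})=O(1)$, which is absurd. So every $R_{p_i}$ is bounded, contradicting $C>0$.
\end{proof}

\end{document}
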